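# Boosting with Greedy Decision Trees: Inconsistency at Every Stopping Time and a Remedy by Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early-stopped AdaBoost is universally consistent when each round adds an optimal tree of sufficient depth. In practice, however, trees are grown greedily, one split at a time. We show that consistency does not survive this change. For every depth $D\ge2$ and learning rate, there is a noiseless distribution on $D+3$ points of the plane on which, with probability tending to one, every iterate of AdaBoost with Gini trees has error at least $1/5$. The same holds for Gentle AdaBoost, LogitBoost, and logistic gradient boosting. For these three, no depth schedule of order $o(n/\log n)$ restores universal consistency. We then prove a positive result for the same splitting criterion. If the labels correlate with a box of at most $D$ faces, a greedy tree grown on $m$ independent observations reduces the population impurity by order $1/m$, with probability polynomial in its minimum leaf fraction. It follows that Gentle AdaBoost with a scalar rescaling step is universally consistent once its partitions are grown on resamples, whose size may be as large as $n^{1-o(1)}$. Rescaling alone does not suffice.

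**Keywords:** Boosting, greedy decision trees, universal consistency, resampling, exponential loss

## 1 Introduction

Boosting builds a classifier as a sum of decision trees, each fitted to the mistakes of its predecessors. A basic requirement for such a method is *universal consistency*: its error should approach the Bayes error under every distribution. Bartlett and Traskin (2007) proved this for AdaBoost stopped after $n^a$ rounds, where $n$ is the sample size and $0<a<1$. Telgarsky (2013) treated the logistic loss. In $\mathbb R^d$, both theorems apply to trees of any fixed depth $D\ge d$.

These theorems require each tree to be optimal, or within a fixed factor of optimal, among all trees of that depth. Standard implementations instead follow CART (Breiman et al., 1984) and choose each split by its immediate gain. A single greedy tree can miss an interaction that no individual split reveals. Boosting grows many trees under changing weights, so one might expect sampling noise to expose the interaction eventually. To our knowledge, whether it must do so has remained open. Existing analyses replace the greedy choice by a random one, or assume that the greedy trees make enough progress.

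This paper answers the question negatively and gives a remedy. Three difficulties arise. First, a counterexample must persist for arbitrarily many rounds, although the gains of all its distracting splits tend to zero. Second, a positive result cannot assume that any single split is informative. Third, all levels of a tree use the same observations, so the fluctuations that decide one split are not independent of the node in which it is made.

**Contributions.**

1. **Inconsistency at every stopping time.** Theorem 1 shows that four standard boosting algorithms with greedy trees fail to be universally consistent, already in the plane. It covers every fixed depth, every learning rate in $(0,1]$, and all stopping rules. For three of the algorithms it also covers growing depth.

2. **A distribution-free guarantee for greedy trees.** Theorem 2 bounds the population gain of a greedy tree from below whenever some box correlates with the labels. It needs no additivity, smoothness, or impurity-decrease assumption.

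3. **Universal consistency by resampling.** Theorem 3 proves that Gentle AdaBoost with rescaling is universally consistent when its greedy partitions are grown on resamples. By Theorem 1, it is not when they are grown on the full sample.

**Paper organization.** Section 2 defines the algorithms, and Section 3 states the results. Section 4 discusses earlier work and the remaining questions. Appendix A contains the proofs.

## 2 Problem Formulation and Algorithms

This section fixes the notation and describes boosting without and with resampling.

### 2.1 Risks and Boxes

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in\mathbb R^d\times\{-1,1\}$. The error of a score $F:\mathbb R^d\to\mathbb R$ is $R(F)=\mathbb P\{\operatorname{sgn}F(X)\ne Y\}$, with $\operatorname{sgn}0=1$. The Bayes error is $R^\star=\inf_F R(F)$. An algorithm is universally consistent if the expected error of its output tends to $R^\star$ for every distribution. For a loss $\ell$, write

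$$L(F)=\mathbb E\,\ell(YF(X)),\qquad L_n(F)=\frac1n\sum_{i=1}^n\ell(Y_iF(X_i)).$$

A *halfspace* is a set $\{x^{(j)}\le c\}$ or $\{x^{(j)}>c\}$. A *box with at most $k$ faces* is an intersection of at most $k$ halfspaces.

### 2.2 Greedy Tree Boosting

Given the current score $F$ and a weight function $w$, define

$$G(A)=-\frac1n\sum_{X_i\in A}Y_i\,\ell'(Y_iF(X_i)),\qquad H(A)=\frac1n\sum_{X_i\in A}w(Y_iF(X_i)),\qquad Q(A)=\frac{G(A)^2}{H(A)},$$

with $0/0=0$. A *cut* divides a node along $\{x^{(j)}\le c\}$, where $c$ is the $j$-th coordinate of a training input. The *null cut* leaves the node intact. The cuts are listed in an arbitrary fixed order. A cut is *admissible* if it is null or both children contain a training input.

The *greedy tree* of depth $D$ starts from $\mathbb R^d$. At every node of depth less than $D$, it applies the first admissible cut that maximizes the sum of $Q$ over the resulting cells. We call this sum the *score* of the cut. We consider four variants.

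| Variant | $\ell(u)$ | $w(u)$ | Value of leaf $A$ |
|---|---|---|---|
| Discrete AdaBoost | $e^{-u}$ | $\ell''(u)$ | $\operatorname{artanh}(r)\operatorname{sgn}G(A)$ |
| Gentle AdaBoost | $e^{-u}$ | $\ell''(u)$ | $G(A)/H(A)$ |
| LogitBoost | $\log(1+e^{-u})$ | $\ell''(u)$ | $G(A)/H(A)$ |
| Logistic gradient boosting | $\log(1+e^{-u})$ | $1$ | $G(A)/H(A)$ |

Here $r=\sum_A|G(A)|/H(\mathbb R^d)$, with the sum over leaves. The case $r=1$ will not arise. For the exponential loss, the weighted Gini impurity of $A$ is $(H(A)-Q(A))/2$, so the splitting rule is that of CART.

The first variant is due to Freund and Schapire (1997), and the next two to Friedman et al. (2000). The third is also the Newton rule of XGBoost (Chen and Guestrin, 2016) without its regularization. The fourth is the method of Friedman (2001) with a constant step.

*Rescaling* replaces $F$ by $\rho F$, where $\rho$ minimizes $L_n(\rho F)$ over $[0,1]$. This is the scale-back step of Mukherjee et al. (2013).

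> **Algorithm 1 (greedy tree boosting).** Fix a learning rate $0<\nu\le1$ and set $F_0=0$. For $t=0,1,\dots$:
> 1. Grow the greedy tree of depth $D$ for $F_t$, and let $h_t$ take the tabulated values on its leaves.
> 2. Set $F_{t+1}=F_t+\nu h_t$, and optionally rescale $F_{t+1}$.

### 2.3 Boosting by Resampling

Let $W$ be a finitely supported distribution on $\mathbb R^d\times\{-1,1\}$. Write $W(A,y)$ for the mass of $A\times\{y\}$, and put

$$W(A)=W(A,1)+W(A,-1),\qquad G_W(A)=W(A,1)-W(A,-1).$$

The *gain* of a family $\mathcal P$ of disjoint sets is

$$\Gamma_W(\mathcal P)=\sum_{A\in\mathcal P}\frac{G_W(A)^2}{W(A)}.$$

For a partition, this is twice the reduction in Gini impurity from its maximal value $1/2$.

Draw $m$ independent observations from $W$, with empirical distribution $\widehat W$. The *$(m,\alpha)$-tree of $W$* is the greedy tree with score $\Gamma_{\widehat W}$, where a non-null cut is admissible if both children have $\widehat W$-mass at least $\alpha$. The cuts are taken at the coordinates of the support of $W$ and are ordered before the draw. For $\alpha=1/m$, the leaves need only be nonempty.

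> **Algorithm 2 (Gentle AdaBoost by resampling).** Fix $0<\nu\le1$ and set $F_0=0$. For $t=0,\dots,T-1$:
> 1. Let $W_t$ give $(X_i,Y_i)$ mass proportional to $e^{-Y_iF_t(X_i)}$.
> 2. Let $\Pi_t$ be the leaf partition of a freshly drawn $(m,\alpha)$-tree of $W_t$ of depth $D$.
> 3. Let $h_t$ equal $G_{W_t}(A)/W_t(A)$ on each $A\in\Pi_t$.
> 4. Obtain $F_{t+1}$ by rescaling $F_t+\nu h_t$.

The resample determines only the partition. The leaf values use the whole training sample.

## 3 Main Results

Section 3.1 shows that Algorithm 1 is inconsistent. Section 3.2 bounds the gain of one tree grown on a resample, and Section 3.3 derives the consistency of Algorithm 2.

### 3.1 Inconsistency of Greedy Boosting

**Theorem 1 (Inconsistency).** *Fix $0<\nu\le1$, and run Algorithm 1 in dimension $d=2$, with or without rescaling.*

*(a) For each of the four variants and each $D\ge2$, there is a distribution on $D+3$ points with $R^\star=0$ such that*

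$$\lim_{n\to\infty}\mathbb P\Big\{\inf_{t\ge0}R(F_t)\ge\tfrac15\Big\}=1.$$

*(b) For each variant other than Discrete AdaBoost and each sequence of depths with $2\le D_n=o(n/\log n)$, there is a distribution with $R^\star=0$ for which this probability has limit superior $1$.*

*Both statements also hold for trees grown best-first to at most $D+1$, respectively $D_n+1$, leaves.*

Since the bound holds for all $t$ at once, no stopping rule helps, even one that knows the distribution. With optimal trees of the same fixed depth, Discrete AdaBoost is consistent by the theorem of Bartlett and Traskin (2007). The failure is therefore due to greedy growth.

The distribution puts most of its mass on an XOR pattern on four corners. The rest lies on $D-1$ *decoys* with alternating labels. Every tree spends $D-1$ levels removing the decoys and has one cut left for the corners. That cut cannot express the interaction, but it does fit the sampling noise on the corners. The gain offered by this noise then decays at least as fast as the gain offered by the decoys, so it never attracts an earlier cut. The proof is in Appendix A.1.

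### 3.2 Gain of a Tree Grown on a Resample

Resampling supplies new noise in every round. The next theorem shows that this is enough to escape any obstruction of the above kind.

**Theorem 2 (Gain of a greedy tree).** *For all integers $d\ge1$ and $K\ge0$ and every $0<\gamma\le1$, there are constants $C,\alpha_0>0$ with the following property. Let $W$ be finitely supported, and suppose that $|G_W(B)|\ge\gamma$ for some box $B$ with at most $K$ faces. If $D\ge K$ and $1/m\le\alpha\le\alpha_0$, then the leaf partition $\Pi$ of the $(m,\alpha)$-tree of $W$ of depth $D$ satisfies*

$$\mathbb P\{\Gamma_W(\Pi)\ge1/m\}\ge\alpha^{C}.$$

The gain is measured under $W$, not on the resample, and the constants do not depend on $W$, $m$, or $D$. The theorem applies even if every single cut has zero gain under $W$.

The proof, in Appendix A.2, perturbs $W$ by a relative amount of order $\sqrt{\log(1/\alpha)/m}$ so as to guide the tree along the faces of $B$. Such a perturbation changes probabilities by a power of $\alpha$. The true signal inside a node could cancel it, however, and that node is itself random. We therefore give each level a random sign and arrange for the earlier cuts to be independent of that sign.

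### 3.3 Universal Consistency

**Theorem 3 (Universal consistency).** *Fix $0<\nu\le1$. Run Algorithm 2 with parameters satisfying $D_n\ge d$, $1/m_n\le\alpha_n\to0$, and*

$$\frac{2^{D_n}T_n\log n}{n}\to0,\qquad \frac{T_n\alpha_n^{C}}{m_n}\to\infty\quad\text{for every }C>0.$$

*Then $\mathbb E\,R(F_{T_n})\to R^\star$ for every distribution on $\mathbb R^d\times\{-1,1\}$.*

For fixed $D\ge d$, two choices illustrate the conditions (we omit rounding).

- With no restriction on leaf size, $\alpha_n=1/m_n$, take $T_n=n^a$ with $0<a<1$, and any $m_n\to\infty$ with $m_n=n^{o(1)}$.
- With $\alpha_n=1/\log n$, take $T_n=n/\log^2n$ and nearly linear resamples, $m_n=ne^{-\sqrt{\log n}}$.

Appendix A.3 gives the proof. The exponential loss enters in two ways. Its working response is the label itself, which makes Theorem 2 applicable in every round. It also turns the gain, a quadratic quantity, into an actual decrease of the training loss.

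## 4 Related Work and Discussion

We compare the results with work on boosting and on greedy trees, and then describe their limits.

### 4.1 Consistency of Boosting

Breiman (2004) studied AdaBoost at the population level. Jiang (2004), Lugosi and Vayatis (2004), and Zhang and Yu (2005) obtained consistency through stopping or regularization. Bartlett and Traskin (2007) and Telgarsky (2013) allowed unrestricted steps with an explicit stopping time. All these results optimize over the base class exactly or approximately. Theorem 1 shows that greedy growth cannot replace this optimization.

Dombry and Duchamps (2024) analyze softmax split selection, and Ustimenko et al. (2023) add artificial noise to the split scores. In Algorithm 2, every split maximizes the Gini score on the observations given to the tree. Boosting by resampling goes back to Freund and Schapire (1996) and Breiman (1998), and Friedman (2002) introduced subsampling for gradient boosting. Letting the base learner supply only a partition follows Schapire and Singer (1999).

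Liu and Guo (2026) analyze greedy Newton trees for an exponential risk in density ratio estimation. Their rate assumes that each tree captures a fixed fraction of the remaining empirical gap. We use their one-step descent inequality, restated as Lemma 7, but make no assumption on the trajectory.

### 4.2 Theory of Greedy Trees

Greedy trees and forests are consistent for additive models (Scornet et al., 2015; Klusowski and Tian, 2024) and under a sufficient impurity decrease condition (Chi et al., 2022). Both conditions exclude XOR patterns.

The closest negative results concern single trees (Devroye et al., 1996, Chapter 20) and forests (Biau et al., 2008). The idea of hiding a checkerboard behind more attractive alternating regions comes from the latter paper. There the trees do not interact, whereas boosting progressively removes the attraction of the decoys. Controlling this process for all time is the new part of Theorem 1.

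Page and Ray (2003) reweight data deliberately to help greedy trees detect parities. Our perturbation is related in spirit, but it appears only in the analysis.

### 4.3 Future Work

- Theorem 1 uses atomic distributions and exact arithmetic. It does not cover the squared loss, leaf penalties, or lower bounds on leaf weight.
- We do not know whether Theorem 3 holds without rescaling, or with leaf values computed on the resample.
- The exponent in Theorem 2 grows quickly with $K$ and $1/\gamma$. A better dependence would be needed for useful convergence rates.

## Appendix A Proofs

### A.1 Proof of Inconsistency

In this subsection, $C$ and the constants in $O(\cdot)$ are absolute, and $\|\cdot\|$ is the Euclidean norm. The number $\eta>0$ is sufficiently small in terms of $\nu$.

**The distribution.** Place decoys at $z_j=(1+1/j,1+1/j)$, with labels $(-1)^j$ and masses $p_1\ge p_2\ge\cdots$ of total $\mu\le\eta^2$. Each corner $x\in\{-1,1\}^2$ has mass $(1-\mu)/4\ge1/5$ and label $y(x)=x^{(1)}x^{(2)}$. Thus $R^\star=0$. Let $J$ be the depth minus one.

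For part (a), use $J$ decoys of mass $\mu/J$, with $\mu$ sufficiently small in terms of $\nu$ and $D$.

For part (b), we may assume $D_n\to\infty$, since otherwise part (a) applies along a subsequence. Put $\pi_n=\sqrt{\log n/(nD_n)}$. Then $n\pi_n/\log n\to\infty$ and $D_n\pi_n\to0$. Starting from $n_0=1$ and $J_0=0$, choose increasing $n_k$ so that $J_k=D_{n_k}-1$ increases, $\pi_{n_k}$ decreases for $k\ge1$, and

$$D_{n_k}\pi_{n_k}\le\eta^22^{-k}/n_{k-1}.$$

Set $p_j=\pi_{n_k}$ for $J_{k-1}<j\le J_k$, and restrict $n$ to this subsequence.

In both cases, $np_J/\log n\to\infty$ and $n\sum_{j>J}p_j\to0$. Write $\hat p$ for empirical masses. With probability tending to one, the following hold.

- **(E1)** No decoy with index above $J$ is observed.
- **(E2)** For every interval $I\subseteq\{1,\dots,J\}$, both $|\sum_I(\hat p_i-p_i)|$ and $|\sum_I(-1)^i(\hat p_i-p_i)|$ are at most $0.01\sqrt{p_J\sum_Ip_i}$.
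- **(E3)** Every corner satisfies $|\hat p_x-(1-\mu)/4|\le\sqrt{\log n/n}$.

Indeed, Bernstein's inequality bounds the failure probability of (E2) by $4J^2e^{-np_J/C}$, and (E3) follows from Hoeffding's inequality. From now on, we assume (E1)–(E3) and take $n$ large.

**States.** Let $\chi(x)=(1,x^{(1)},x^{(2)})$, with coordinates indexed by $0,1,2$. We say that $F$ has *state* $(a,u)\in\mathbb R^3\times[0,\infty)$ if

$$F=\langle a,\chi\rangle\text{ on the corners},\qquad F(z_j)=(-1)^ju\ \text{ for } j\le J.$$

In that case $\sum_xy(x)F(x)=0$, where the sum runs over the corners. Some corner is then misclassified, so $R(F)\ge1/5$. It suffices to prove that every $F_t$ has a state.

Define

$$\varphi(a)=\sum_x\hat p_x\,\ell\big(y(x)\langle a,\chi(x)\rangle\big),\qquad b=-\nabla\varphi(a),\qquad q=\frac{\ell'(u)^2}{w(u)}.$$

The four corners together have $G=b_0$. The two corners with $x^{(l)}=\pm1$ have $G=(b_0\pm b_l)/2$. A decoy has $Q(\{z_j\})=q\hat p_j$, and $\ell'(u)^2\le q\le1$. Since $\sum_x\chi(x)\chi(x)^\top=4I$, on the ball $\|a\|\le\eta$ we have

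$$H(\{x\})=\tfrac14w(0)(1+O(\eta)),\qquad\nabla^2\varphi(a)=\ell''(0)(I+O(\eta)).\tag{A.1}$$

Moreover, $\sum_xy(x)\chi(x)=0$. By (E3), the value $b^{\rm init}$ of $b$ at $a=0$ therefore satisfies

$$\|b^{\rm init}\|^2=O(\log n/n)=o(p_J).\tag{A.2}$$

The first lemma determines the shape of the tree.

**Lemma 4.** *There is an absolute constant $c_0>0$ with the following property. Suppose that $\eta\le c_0$ and that $F$ has a state with $\|a\|\le\eta$ and $\|b\|^2\le c_0qp_J$. Then the first $J$ levels of the greedy tree remove $z_1,\dots,z_J$, one per level.**Proof.* Let $B$ consist of all four corners or two adjacent ones, together with the decoys $z_k,\dots,z_J$. By (A.1), $H(B)\ge1/C$. Monotonicity of the masses and (E2) give

$$|G(B)|\le\|b\|+\sqrt q\,\big(p_k+\sqrt{\mu p_J}\big).$$

Since $p_J\le p_k\le\mu\le c_0$, it follows that

$$Q(B)\le Cc_0\,qp_k.\tag{A.3}$$

If $B$ contains no decoy, the same bound holds with $p_J$ in place of $p_k$.

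Now consider the node containing the corners and $z_j,\dots,z_J$. Removing $z_j$ has score at least $q\hat p_j\ge0.99qp_j$. By (A.3), the null cut and the cuts between corners have score at most $Cc_0qp_j$.

Every other admissible cut removes $z_j,\dots,z_k$ for some $k>j$. Put

$$s=\sum_{i=j+1}^kp_i,\qquad\hat s=\sum_{i=j+1}^k\hat p_i,\qquad\Delta=\sum_{i=j+1}^k(-1)^{i-j}\hat p_i,\qquad \xi=0.01\sqrt{sp_J}.$$

By (E2), $|\hat s-s|\le0.01s$ and $-p_{j+1}-\xi\le\Delta\le\xi$. The removed set has $Q=q(\hat p_j+\Delta)^2/(\hat p_j+\hat s)$, and

$$\hat p_j-\frac{(\hat p_j+\Delta)^2}{\hat p_j+\hat s}=\frac{\hat p_j\hat s-2\hat p_j\Delta-\Delta^2}{\hat p_j+\hat s}\ge\frac{0.9\,p_js}{1.01(p_j+s)}\ge0.4\,p_{j+1}.$$

For the first inequality, the numerator is concave in $\Delta$. At both endpoints it is at least $0.9p_js$, because $\xi\le0.01s$, $\xi^2\le10^{-4}p_js$, and $p_{j+1}\le p_j$.

Applying (A.3) to the other child, such a cut has score at most $q\hat p_j-(0.4-Cc_0)qp_{j+1}$. For small $c_0$, removing $z_j$ alone is therefore strictly best. ∎

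**Proof of Theorem 1.** We show by induction that $F_t$ has a state with

$$\|a\|\le\eta,\qquad\|b\|\le\eta^2,\qquad\|b\|^2\le c_0qp_J.\tag{A.4}$$

For $t=0$, this follows from (A.2). Assume it through round $t$. Double primes will denote values after adding the tree, and single primes values after the optional rescaling.

*The last cut.* By Lemma 4, every observed decoy is alone in its leaf, and one cut remains for the corners. Best-first growth gives the same tree, since a leaf containing a single atom cannot be split.

If the null cut is chosen at the last level, then $G/H$ is equal on the two sides of either cut between corners. Making such a cut would give the same update. We may therefore assume that the corners are cut along a score-maximizing coordinate $l\in\{1,2\}$.

The tree is then affine on the corners and increases all decoy margins equally. Hence $F_{t+1}$ has a state.

Let $P_l$ be the projection of $\mathbb R^3$ onto coordinates $0$ and $l$. Put

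$$\kappa(b)=\min(b_1^2,b_2^2)/\|b\|^2\in[0,\tfrac12].$$

By (A.1), cutting coordinate $l$ has score $\|P_lb\|^2(1+O(\eta))/w(0)$. The selected coordinate thus satisfies

$$\|P_lb\|^2\ge(1-\kappa(b)-C\eta)\|b\|^2.\tag{A.5}$$

Also by (A.1), $\|a\|\le C\|b-b^{\rm init}\|\le C\eta^2$. In every variant the update changes $a$ by $O(\|b\|+\mu)=O(\eta^2)$. So $a''$ and $a'$ lie in the ball of radius $\eta$, where (A.1) applies.

*Rescaling.* Suppose that the rescaling factor is $\rho<1$. The derivative of the training loss with respect to the factor is nonnegative at $\rho$, and the decoys contribute a nonpositive amount to it. Hence $\langle b',a''-a'\rangle\le0$. This inequality is trivial if $a'=a''$. By (A.1), it implies

$$\langle b',b''-b'\rangle\ge-C\eta\|b'\|\,\|b''-b'\|.$$

If $b'=0$, all the bounds needed below hold. Otherwise, with $v=b'/\|b'\|$, rearranging gives

$$\|b'\|\le\langle v,b''\rangle+C\eta\|b''\|.\tag{A.6}$$

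*The variants with leaf value $G/H$.* Let $\lambda=\nu\ell''(0)/w(0)$, which equals $\nu$ or $\nu/4$. Let $M=I-\lambda P_l$, a positive semidefinite matrix. By (A.1),

$$a''=a+\frac{\nu}{w(0)}P_lb+O(\eta\|b\|),\qquad b''=Mb+O(\eta\|b\|).$$

The Cauchy–Schwarz inequality for $M$ and (A.5) yield

$$\langle v,Mb\rangle\le\sqrt{1-\lambda\kappa(b')}\;\sqrt{1-\lambda+\lambda\kappa(b)+C\eta}\;\|b\|.$$

Define $\Phi(b)=\|b\|/\sqrt{1-\lambda\kappa(b)}$, so that $\|b\|\le\Phi(b)\le\sqrt2\|b\|$. Using (A.6) and then the arithmetic–geometric mean inequality,

$$\Phi(b')\le\Big(\sqrt{(1-\lambda\kappa(b))(1-\lambda+\lambda\kappa(b))}+C\sqrt\eta\Big)\Phi(b)\le\Big(1-\frac\lambda2+C\sqrt\eta\Big)\Phi(b).$$

Since $1-\lambda/2<e^{-\lambda/2}$, the last factor is at most $e^{-\lambda/2}$ for small $\eta$. Iterating over the rounds so far gives

$$\|b'\|^2\le2e^{-\lambda(t+1)}\|b^{\rm init}\|^2.\tag{A.7}$$

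It remains to bound the value $q_s$ of $q$ at rounds $s\le t+1$. Rescaling can only decrease the decoy margin $u_s$.

- For Gentle AdaBoost, $u_s\le\nu s$, so $q_s=e^{-u_s}\ge e^{-\nu s}$.
- For LogitBoost, $u_{s+1}\le u_s+\nu(1+e^{-u_s})$, and the right side is nondecreasing in $u_s\ge0$. The sequence satisfying this recursion with equality is at least $\nu s$, hence at most $\nu s+\nu/(1-e^{-\nu})\le\nu s+2$. Thus $q_s=e^{-u_s}\ge e^{-2-\nu s}$.
- For logistic gradient boosting, $u_{s+1}\le u_s+(1+e^{u_s})^{-1}$, so $e^{u_{s+1}}\le e^{u_s}+2$. Thus $q_s=(1+e^{u_s})^{-2}\ge(2+2s)^{-2}$.

In all three cases, $q_s\ge c_\nu e^{-\lambda s}$ with $c_\nu>0$ depending only on $\nu$. Together with (A.2) and (A.7), this proves (A.4) at round $t+1$, once $n$ exceeds a threshold independent of $t$.

*Discrete AdaBoost.* Here we are in part (a). On the corners, the signs of the leaves equal $\sigma\chi_k$ for some $k\in\{0,l\}$ and $\sigma=\pm1$, with

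$$\sigma b_k=\tfrac12|b_0+b_l|+\tfrac12|b_0-b_l|=\max(|b_0|,|b_l|).$$

By (A.5), $b_k^2\ge\|b\|^2/5$. Since $H(\mathbb R^2)=1+O(\eta)$, the step length is

$$\nu\operatorname{artanh}r=\nu|b_k|+O(\eta\|b\|+\mu q).$$

With $e_k$ the $k$-th basis vector, (A.1) gives $b''=b-\nu b_ke_k+O(\eta\|b\|+\mu q)$. Using (A.6),

$$\|b'\|\le(1-\nu/10+C\eta)\|b\|+C\mu q,\qquad q'\ge(1-C\eta)q.$$

For small $\eta$, it follows that $\|b'\|/q'\le(1-\nu/20)\|b\|/q+C\mu$. The initial ratio tends to zero, so for large $n$ iteration gives $\|b'\|\le C\mu q'/\nu$. Since $q'\le1$ and $p_J=\mu/J$, this implies (A.4) when $\mu$ is small in terms of $\nu$ and $J$. The induction is complete. ∎

### A.2 Proof of the Gain Bound

We need two lemmas. The first says that a nearly optimal split of two well-separated clusters nearly recovers them. For a function $v$ and a set $Z$, write

$$I_v(Z)=\frac{\big(\int_Zv\,dW\big)^2}{W(Z)}.$$

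**Lemma 5.** *Let $U,V$ be disjoint sets of mass at least $\beta$. Let $\lambda=|a-a'|>0$, and suppose that $v$ is within $\lambda\sqrt\beta/20$ of $a$ on $U$ and of $a'$ on $V$. Let $Z,Z'$ partition $U\cup V$ and satisfy*

$$I_v(Z)+I_v(Z')\ge I_v(U)+I_v(V)-\xi,\qquad 0\le\xi<\beta\lambda^2/50.$$

*Then $W(Z\triangle U)$ or $W(Z'\triangle U)$ is at most $2\xi/\lambda^2$.*

*Proof.* Define the cost of $(Z,Z')$ as

$$\min_{c,c'}\Big[\int_Z(v-c)^2\,dW+\int_{Z'}(v-c')^2\,dW\Big]=\int_{U\cup V} v^2\,dW-I_v(Z)-I_v(Z').$$

The cost of $(U,V)$ is at most $\beta\lambda^2/400$. The cost of $(Z,Z')$ is therefore less than $\beta(3\lambda/20)^2$.

Hence one of its optimal centers $c,c'$ is within $\lambda/5$ of $a$, since otherwise $U$ alone would contribute at least that much. Likewise one center, necessarily the other, is within $\lambda/5$ of $a'$.

Say that $c$ is near $a$. Moving each point of $Z\triangle U$ to the other center saves at least $(3\lambda/4)^2-(\lambda/4)^2=\lambda^2/2$ per unit mass. The resulting cost is at least that of $(U,V)$, so the total saving is at most $\xi$. ∎

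Let $c_k$ be the maximum of $|G_W(B)|$ over boxes with at most $k$ faces. The second lemma treats the case in which correlation first appears at $k$ faces.

**Lemma 6.** *For all $d,k\ge1$ and $0<\beta\le1/2$, there are $\tau\in(0,\beta]$ and $\alpha_0>0$ such that the following holds. If $c_k\ge2\beta$, $c_{k-1}\le\tau$, $D\ge k$, and $1/m\le\alpha\le\alpha_0$, then*

$$\mathbb P\{\Gamma_W(\Pi)\ge1/m\}\ge\alpha^{k+\tau^{-2}}.$$

*Proof.* Here $C$ depends only on $d,k,\beta$. Set

$$\tau_j=\Lambda^j\tau,\qquad\delta=\tau^{-1}\sqrt{\log(1/\alpha)/m}.$$

The constant $\Lambda\ge2$ is chosen in Step 5 and depends only on $d,k,\beta$. No $C$ depends on that choice. We then take $\tau$ so that $\tau_k$ is sufficiently small in terms of $d,k,\beta$.

Finally, take $\alpha_0\le\beta/8$ so small that $\delta\le\tau$. This is possible because $1/m\le\alpha$. Note that $m^{-1/2}\le\tau\delta$. Throughout, sets are restricted to the support of $W$.

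*Step 1: The target path.* Choose halfspaces with $|G_W(S_1\cap\dots\cap S_k)|\ge2\beta$. Put

$$A_0=\mathbb R^d,\qquad A_j=A_{j-1}\cap S_j,\qquad V_j=A_{j-1}\setminus S_j.$$

Omitting $S_j$ from the intersection enlarges $A_k$ by a subset of $V_j$ and reduces $|G_W|$ to at most $\tau\le\beta$. Hence

$$W(A_j)\ge\beta,\qquad W(V_j)\ge\beta\qquad(1\le j\le k).$$

In particular, each $S_j$ coincides with one side of a cut. For $j<k$ we also have $|G_W(A_j)|\le\tau$ and $|G_W(V_j)|\le2\tau$.

For $1\le j<k$, let $\mathcal S_j$ consist of the halfspaces $S$ with $W(A_{j-1}\cap(S\triangle S_j))\le\tau_j$. It never contains both sides of a cut. Define $N_0=\emptyset$ and

$$N_j=N_{j-1}\cup\bigcup_{S\in\mathcal S_j}\big(A_{j-1}\cap(S\triangle S_j)\big).$$

The halfspaces form $2d$ nested families. Within one family, the union above is covered by the contributions of its largest and smallest members of $\mathcal S_j$. Therefore

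$$W(N_j)\le4d\sum_{i=1}^j\tau_i\le8d\tau_j\le\beta/8.\tag{A.8}$$

*Step 2: The perturbation.* For $1\le j<k$, define

$$g_j(x,y)=\frac{\mathbf 1\{x\in A_j\setminus N_{j-1}\}}{2W(A_j\setminus N_{j-1},y)}-\frac{\mathbf 1\{x\in V_j\setminus N_{j-1}\}}{2W(V_j\setminus N_{j-1},y)},\qquad \psi_j=\frac{\mathbf 1_{A_j}}{W(A_j)}-\frac{\mathbf 1_{V_j}}{W(V_j)}.$$

By Step 1, the denominators in $g_j$ are at least $\beta/2$ and lie within $C\tau_{j-1}$ of those in $\psi_j$. Thus

$$|g_j|\le2/\beta,\qquad\|g_j-\psi_j\|_{L^1(W)}\le C\tau_{j-1}.\tag{A.9}$$

The function $g_j$ vanishes outside $A_{j-1}\setminus N_{j-1}$ and integrates to zero on each label class separately.

Let $\varepsilon=\beta^{3/2}/80$. For $\sigma\in\{-1,1\}^{k-1}$, put

$$u=\sum_{j<k}\sigma_j\varepsilon^jg_j,\qquad dW_\sigma=(1+\delta yu)\,dW.$$

Then $|u|\le1$, and $W_\sigma$ is a probability distribution. Since $y^2=1$,

$$G_{W_\sigma}(A)=\int_A(y+\delta u)\,dW,\qquad|W_\sigma(A)-W(A)|\le\delta W(A).\tag{A.10}$$

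In Steps 3–5, $\sigma$ is uniformly random and the $m$ observations are drawn from $W_\sigma$.

*Step 3: A restricted path that is independent of later signs.* Set $\widetilde A_0=\mathbb R^d$. For $1\le j<k$, consider the admissible cuts of $\widetilde A_{j-1}$ that have a side $S\in\mathcal S_j$. Choose the first of them that maximizes the empirical score, and set $\widetilde A_j=\widetilde A_{j-1}\cap S$. If there is no such cut, use $S=S_j$. By induction,

$$\widetilde A_j\triangle A_j\subseteq N_j.\tag{A.11}$$

Coarsen each observation $(x,y)$ as follows. If $x\in N_j$, keep it. Otherwise, record only $y$ and which of $V_1,\dots,V_j,A_j$ contains $x$. Let $\mathcal O_j$ be the coarsened sample.

Outside $N_j$, the two cells of any cut considered at a level $i\le j$ agree with $A_i$ and $V_i$. Hence $\mathcal O_j$ determines the admissibility and scores of all these cuts, and therefore determines $\widetilde A_1,\dots,\widetilde A_j$.

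For $i>j$, the function $g_i$ is supported in $A_j\setminus N_j$ and integrates to zero on each label class. So the law of $\mathcal O_j$ given $\sigma$ depends only on $\sigma_1,\dots,\sigma_j$. In particular, $\sigma_{j+1}$ is independent of $(\sigma_1,\dots,\sigma_j,\mathcal O_j)$.

Let $\Delta_j$ be the $W$-mean of $y$ on $\widetilde A_{j-1}\cap S_j$ minus its $W$-mean on $\widetilde A_{j-1}\setminus S_j$. The numbers $\Delta_1,\dots,\Delta_j$ are functions of $\mathcal O_{j-1}$. Conditioning successively gives

$$\mathbb P\{\sigma_j\Delta_j\ge0\text{ for all }j<k\}\ge2^{-(k-1)}.\tag{A.12}$$

*Step 4: Sampling error.* We use the following theorem of Li et al. (2001). Consider a class of sets of VC dimension $V$, and let $0<r\le1/2$, $0<\zeta<1$, and $\theta>0$. If

$$m\ge \frac{c\,\big(V\log(1/r)+\log(1/\zeta)\big)}{\theta^2r}$$

for an absolute constant $c$, then with probability at least $1-\zeta$ the empirical and true masses of every set satisfy $|\hat P-P|\le\theta(\hat P+P+r)$. The conclusion is trivial for $\theta\ge1$.

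Apply this to the sets $B\times\{y\}$, with $B$ a box, taking $r=2^{-i}$ and $\zeta=2^{-k-i}$ for $1\le i\le\lceil\log_2(1/\alpha)\rceil$. Let $M_B=\max(\widehat W(B),W_\sigma(B))$. For each box with $M_B\ge\alpha$, use a value $r\in[M_B/2,M_B]$. With probability at least $1-2^{-k}$, we obtain

$$|\widehat W(B,y)-W_\sigma(B,y)|\le C\tau\delta\sqrt{M_B}\qquad\text{whenever }M_B\ge\alpha.\tag{A.13}$$

On this event, every box of $W$-mass at least $\beta/2$ has $\widehat W$-mass at least $\alpha$.

For numbers with $0<h'\le h$ and $|g'|\le h'$,

$$\Big|\frac g{\sqrt h}-\frac{g'}{\sqrt{h'}}\Big|\le\frac{|g-g'|+|h-h'|}{\sqrt h}.$$

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ now refer to $L^2(W)$. Let $E_{\mathcal P}$ be the orthogonal projection onto the span of the indicators of the cells in $\mathcal P$. By the last display, (A.10), and (A.13), the cells $\mathcal P$ of any admissible cut of a tree node satisfy

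$$(1-\tau)\|E_{\mathcal P}(y+\delta u)\|-C\tau\delta\le\sqrt{\Gamma_{\widehat W}(\mathcal P)}\le(1+\tau)\|E_{\mathcal P}(y+\delta u)\|+C\tau\delta.\tag{A.14}$$

*Step 5: The tree must gain.* Assume the events in (A.12) and (A.13). Suppose, for a contradiction, that $\Gamma_W(\Pi)=\|E_\Pi y\|^2<1/m$. Every node is a union of leaves, so every family $\mathcal P$ of disjoint nodes satisfies

$$\|E_{\mathcal P}y\|\le\tau\delta.\tag{A.15}$$

We show inductively that $\widetilde A_j$ is a node of depth $j$ for all $j<k$. Let $1\le j\le k$, and suppose that $\widetilde A=\widetilde A_{j-1}$ is a node of depth $j-1$. Put

$$\mathcal P=\{\widetilde A\cap S_j,\ \widetilde A\setminus S_j\}.$$

By (A.8) and (A.11), both cells have mass at least $\beta/2$, so this cut is admissible. Let $\mathcal P^*$ be the cells of the cut actually selected. Comparing the two scores by (A.14), and using (A.15) for $\mathcal P^*$, gives

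$$\|E_{\mathcal P}(y+\delta u)\|\le\delta\|E_{\mathcal P^*}u\|+C\tau\delta.\tag{A.16}$$

First let $j<k$, and define

$$v=\sum_{i\le j}\sigma_i\varepsilon^i\psi_i+\sum_{j<i<k}\sigma_i\varepsilon^ig_i.$$

By (A.9), $|v|\le1$ and $\|u-v\|_{L^1(W)}\le C\tau_{j-1}$. The terms with $i<j$ are constant on $A_{j-1}$. The second sum is bounded by $4\varepsilon^{j+1}/\beta=\varepsilon^j\sqrt\beta/20$. Hence $v$ meets the conditions of Lemma 5 with $U=A_j$ and $V=V_j$, for centers satisfying $\sigma_j(a-a')=\lambda\ge\varepsilon^j$.

Let $\phi$ be the unit vector in the range of $E_{\mathcal P}$ that is orthogonal to $\mathbf 1_{\widetilde A}$ and positive on $\widetilde A\cap S_j$. The means of $u$ on the cells of $\mathcal P$ are within $C\tau_{j-1}$ of the means of $v$ on $A_j$ and $V_j$. So $\langle u,\phi\rangle$ has sign $\sigma_j$.

On the other hand, $\langle y,\phi\rangle$ is a positive multiple of $\Delta_j$. On the event in (A.12), we therefore have $\langle y,\phi\rangle\langle u,\phi\rangle\ge0$. Using (A.15) for $\{\widetilde A\}$,

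$$\|E_{\mathcal P}(y+\delta u)\|\ge\|\langle y,\phi\rangle \phi+\delta E_{\mathcal P}u\|-\tau\delta\ge\delta\|E_{\mathcal P}u\|-\tau\delta.$$

Combining this with (A.16) and $|u|\le1$ yields

$$\|E_{\mathcal P^*}u\|^2\ge\|E_{\mathcal P}u\|^2-C\tau.\tag{A.17}$$

For $|f|\le1$, we have $I_f(Z)=\max_{|c|\le1}\int_Z(2cf-c^2)\,dW$. Thus $I_f(Z)$ is $2$-Lipschitz in $f$ for the $L^1(W)$ norm, and $3$-Lipschitz in $Z$ for the mass of the symmetric difference.

Let $S$ be a side of the selected cut, with $S=\mathbb R^d$ for the null cut. Replacing $u$ by $v$ and $\widetilde A$ by $A_{j-1}$ in (A.17) gives

$$I_v(A_{j-1}\cap S)+I_v(A_{j-1}\setminus S)\ge I_v(A_j)+I_v(V_j)-C\tau_{j-1}.$$

By Lemma 5, after possibly replacing $S$ by its complement,

$$W(A_{j-1}\cap(S\triangle S_j))\le C_*\tau_{j-1},$$

where $C_*$ depends only on $d,k,\beta$. Choose $\Lambda=\max(2,C_*)$. The right side is then at most $\tau_j<\beta$, so the cut is not null and $S\in\mathcal S_j$.

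The selected cut is the first maximizer among all admissible cuts. It is therefore also the first maximizer among those considered in Step 3. Hence $\widetilde A_j$ is a node of depth $j$.

The induction thus reaches $j=k$. The left side of (A.16) is then at least

$$|G_W(\widetilde A_{k-1}\cap S_k)|-\delta\ge2\beta-\beta/8-\tau\ge\beta,$$

while the right side is at most $C\tau<\beta$. This is the required contradiction.

*Step 6: Return to $W$.* Let $\mathcal E$ be the set of samples for which $\Gamma_W(\Pi)\ge1/m$. By Steps 3–5, its probability under the random perturbation is at least $2^{-(k-1)}-2^{-k}=2^{-k}$. Hence $W_\sigma^m(\mathcal E)\ge2^{-k}$ for some $\sigma$. The Cauchy–Schwarz inequality gives

$$4^{-k}\le W^m(\mathcal E)\,(1+\delta^2\|u\|^2)^m\le W^m(\mathcal E)\,e^{m\delta^2}=W^m(\mathcal E)\,\alpha^{-\tau^{-2}}.$$

Since $\alpha\le1/4$, the lemma follows. ∎

**Proof of Theorem 2.** We use induction on $K$, for all $\gamma$ simultaneously. If $K=0$, then $\Gamma_W(\Pi)\ge G_W(\mathbb R^d)^2\ge\gamma^2$, so it suffices to take $\alpha_0=\gamma^2$.

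For $K\ge1$, take $\tau$ from Lemma 6 with $k=K$ and $\beta=\gamma/2$. If $c_{K-1}\le\tau$, that lemma applies. Otherwise, the induction hypothesis applies with $K-1$ and $\tau$. Take the larger of the two exponents and the smaller of the two values of $\alpha_0$. ∎

### A.3 Proof of Universal Consistency

In this subsection, $\ell(u)=e^{-u}$. The following inequality is the lower bound in Theorem 3 of Liu and Guo (2026), in our normalization. We include a short proof.

**Lemma 7.** *In Algorithm 2,*

$$L_n(F_t)-L_n(F_{t+1})\ge\nu\big(1-\tfrac\nu2\big)\,L_n(F_t)\,\Gamma_{W_t}(\Pi_t).$$

*Proof.* On a leaf with value $\theta$, the update multiplies the loss by $\cosh s-|\theta|\sinh s$, where $s=\nu|\theta|$. Since $\cosh s-1\le(s/2)\sinh s$ and $\sinh s\ge s$, this factor is at most

$$1-(|\theta|-s/2)\sinh s\le1-\nu(1-\nu/2)\theta^2.$$

Sum over the leaves, and note that rescaling cannot increase the loss. ∎

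**Proof of Theorem 3.** Fix $0<\epsilon<1$, and let $L^\star=\inf_FL(F)$. We bound the approximation, optimization, and estimation errors in turn.

*Approximation.* By truncation and Lusin's theorem, $L^\star$ is the infimum of $L$ over continuous, compactly supported functions. These are uniform limits of step functions on grids. The indicator of a half-open grid cell is a signed sum of indicators of orthants $\{x\le c\}$, which have $d$ faces.

Hence there is a finite combination $f=\sum_la_l\mathbf 1_{B_l}$ of orthants with $L(f)\le L^\star+\epsilon$. Put $\gamma=\epsilon/(1+\sum_l|a_l|)$.

*Optimization.* By Lemma 7, $L_n(F_t)$ is nonincreasing and at most $1$. We also have

$$\int yF_t\,dW_t\ge0.$$

This is trivial if $F_t=0$. Otherwise the rescaling factor was positive, so the derivative of the loss at that factor is nonpositive, which is the stated inequality. By convexity of the exponential,

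$$L_n(f)\ge L_n(F_t)\Big(1-\int y(f-F_t)\,dW_t\Big)\ge L_n(F_t)\Big(1-\int yf\,dW_t\Big).$$

Call round $t$ *unfinished* if $L_n(F_t)>L_n(f)+\epsilon$. In such a round, $\int yf\,dW_t\ge\epsilon$, so $|G_{W_t}(B_l)|\ge\gamma$ for some $l$.

For large $n$, Theorem 2 applies conditionally on the past, with $K=d$. Together with Lemma 7, it shows that an unfinished round decreases the loss by at least $\nu\epsilon\alpha_n^C/(2m_n)$ in conditional expectation, where $C=C(d,\gamma)$.

The total decrease is at most $1$. If round $T_n$ is unfinished, then so are all earlier rounds. Therefore

$$\mathbb P\{L_n(F_{T_n})>L_n(f)+\epsilon\}\le\frac{2m_n}{\nu\epsilon\,T_n\alpha_n^C}\to0.$$

By the law of large numbers for $f$, with probability tending to one,

$$L_n(F_{T_n})\le L^\star+3\epsilon.\tag{A.18}$$

*Estimation.* Let $\bar F$ denote $F$ clipped to $[\log\epsilon,-\log\epsilon]$. Then $R(\bar F)=R(F)$ and $L_n(\bar F)\le L_n(F)+\epsilon$.

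The output is a linear combination of at most $N=2^{D_n}T_n$ box indicators. On $n$ points there are at most $(n+1)^{2dN}$ choices of their traces. For each choice, the combinations form a linear space of dimension at most $N$.

By Theorems 9.4 and 9.5 of Györfi et al. (2002), the clipped functions from such a space have empirical $L^1$ covering number $e^{O(N)}$ at any fixed radius. The loss is bounded and Lipschitz on the clipping interval. So the class of clipped losses has covering number $e^{O(N\log n)}$ at radius $\epsilon/8$, with constants depending on $d$ and $\epsilon$.

Pollard's inequality (Theorem 9.1 of the same book) states that, for functions with values in $[0,B]$, a uniform deviation above $\epsilon$ has probability at most $8\,\mathbb E\mathcal N\,e^{-n\epsilon^2/(128B^2)}$. Here $\mathcal N$ is the empirical $L^1$ covering number at radius $\epsilon/8$. With $B=1/\epsilon$ and $N\log n=o(n)$, this bound tends to zero.

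Combining this with (A.18), with probability tending to one,

$$L(\bar F_{T_n})\le L_n(\bar F_{T_n})+\epsilon\le L^\star+5\epsilon.$$

Finally, the exponential loss satisfies $R(F)-R^\star\le\sqrt{2(L(F)-L^\star)}$ (Zhang, 2004). Hence $\limsup_n\mathbb E\,R(F_{T_n})\le R^\star+\sqrt{10\epsilon}$. Since $\epsilon$ was arbitrary, the theorem follows. ∎
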